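# Optimal Conditioning in Sparse Contextual CDF Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparse contextual CDF regression assume that the Gramian matrix of $d$ basis functions is well conditioned on nearly $s$-sparse vectors. These functions are cumulative distribution functions (CDFs), hence bounded and monotone, and it is unclear how far the assumption can be met. In this work, we determine for every design the largest compatibility constant that any CDF basis can have. If the distinct contexts have frequencies $w_k$ and $L=\log(ed/s)$, then up to universal constant factors the answer is

$$\mathcal Q=\min\Big\{\sum_k \frac{w_k}{(1+M_k)(1+M_k/s)} : M_k\ge 0,\ \sum_k M_k\le sL\Big\}.$$

For $K$ equally frequent contexts, this has order $\min\{1,\ K/(sL),\ K^2/(sL^2)\}$. The same quantity determines the optimal sensitivity of the mixture weights to model mismatch. The best restricted eigenvalue has order between $\mathcal Q^{4/3}$ and $\mathcal Q$, which characterizes the designs that admit a constant one. Finally, we show that the restricted isometry hypotheses used for the functional Dantzig selector can hold only with margin at most $3/s$, and only with exponentially small margin when there are few contexts.

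## 1 Introduction

The theory of sparse regression has two halves. One shows that estimators such as the lasso are accurate when the design is well conditioned (Candès & Tao, 2007; Bickel et al., 2009). The other determines when well-conditioned designs exist. For linear regression, the answer is a threshold of order $s\log(ed/s)$ on the number of distinct design points (Foucart et al., 2010).

Zhang et al. (2024) introduced *contextual CDF regression*, in which each response is drawn from an unknown mixture of $d$ known context-dependent distributions. Azizzadenesheli et al. (2024) developed the first half of the sparse theory for this model. They obtained bounds of order $\sqrt{s\log(d)/n}$ from $n$ samples, with the conditioning constants of the basis treated as fixed. The second half is missing, and their fixed design examples certify a restricted eigenvalue of only $O(1/d)$. Counting dimensions does not settle the matter, because even one context supplies an infinite-dimensional feature space. Any obstruction must come from the shape of CDFs.

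In this paper, we ask: *given the design, how well conditioned can a basis of CDFs be?* We answer this up to universal constants for the compatibility constant, for every design and all $d\ge 2s$. We then derive consequences for restricted eigenvalues and model mismatch, and address the same question for the hypotheses of the Dantzig selector.

### 1.1 Outline

Section 1.2 sets up the problem, with notation collected in Appendix A. Section 2 reviews earlier work, and Section 3 states the results and explains the ideas behind them. Section 4 proves the upper bound on conditioning. The matching construction and the remaining proofs appear in Appendices B to D. Appendix E evaluates $\mathcal Q$ for power-law designs.

### 1.2 Model and Setup

Fix integers $s\ge1$ and $d\ge 2s$, and let $L=\log(ed/s)$. A *basis* $\Phi=(\phi_1,\dots,\phi_d)$ consists of functions such that $\phi_i(x,\cdot)$ is a CDF on $\mathbb R$ for each context $x$. A fixed design of size $n$ contains distinct contexts $x_1,\dots,x_K$ with relative frequencies $w_1\ge\dots\ge w_K>0$. We call it *balanced* if $w_k=1/K$ for all $k$. The responses are independent, and a response at $x_k$ has CDF $\theta_*^\top\Phi(x_k,\cdot)$ for an $s$-sparse $\theta_*\in\Delta^{d-1}$.

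Given a probability measure $\mathfrak m$ on $\mathbb R$, define a norm on functions and the *Gramian matrix* $U$ by

$$\|f\|_w^2=\sum_{k=1}^K w_k\int f(x_k,t)^2\,d\mathfrak m(t),\qquad \|v\|_U^2=v^\top Uv=\|v^\top\Phi\|_w^2 .$$

The basis is chosen before the support of $\theta_*$ is known. We therefore consider the union of the usual lasso cones over all supports:

$$\mathcal C=\bigcup_{|S|=s}\{v:\|v_{S^c}\|_1\le 3\|v_S\|_1\}=\{v:\|v\|_1\le4\|v\|_{(s)}\},$$

where $\|v\|_{(r)}$ is the sum of the $r$ largest absolute entries of $v$.

**Definition 1** (Conditioning constants). *For $q\in[1,2]$, let*

$$\kappa_q(\Phi)=\inf_{v\in\mathcal C\setminus\{0\}} s^{2/q-1}\frac{\|v\|_U^2}{\|v\|_q^2},\qquad \kappa_q^*=\sup_{\Phi,\mathfrak m}\kappa_q(\Phi).$$

Here $\kappa_2$ is the restricted eigenvalue, and $\kappa_1$ is within a factor of 16 of the usual compatibility constant minimized over supports. Hölder's inequality gives $\kappa_q\le16\kappa_1$.

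These constants govern the known lasso guarantees. With penalty $\lambda=4\sqrt{(2/n)\log(2d/\delta)}$, Equations (21) and (22) of Azizzadenesheli et al. (2024) imply that with probability at least $1-\delta$,

$$\|\hat\theta-\theta_*\|_U\le\frac{3\lambda}{2}\sqrt{\frac{s}{\kappa_1}},\qquad \|\hat\theta-\theta_*\|_1\le\frac{3\lambda s}{2\kappa_1},\qquad \|\hat\theta-\theta_*\|_2\le\frac{3\lambda\sqrt s}{2\kappa_2}. \tag{1}$$

## 2 Related Work

The closest work is Azizzadenesheli et al. (2024), whose Appendix F verifies the restricted eigenvalue condition for three particular families. Two of these concern fixed designs and give constants of order at most $1/d$. The third concerns the expected Gramian under a continuous context distribution. Zhang et al. (2024) bound the effect of model mismatch on ridge regression for a given basis. We know of no earlier work that optimizes sparse conditioning over CDF bases.

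Restricted eigenvalue and compatibility conditions are developed in Bickel et al. (2009) and van de Geer & Bühlmann (2009). Lower bounds on the number of linear measurements count the sparse vectors that must be distinguished (Do Ba et al., 2010; Foucart et al., 2010). Our upper bound follows this idea, with description length in place of dimension. It uses the entropy bound for monotone functions (van der Vaart & Wellner, 1996), and its allocation problem is a form of reverse water-filling (Cover & Thomas, 2006).

Our construction draws on sparse recovery from expanders (Berinde et al., 2008; see also Abdalla, 2021) and on the blockwise signed hashing of Kane & Nelson (2014). We control an $\ell^1$-norm by symmetrization and contraction, as in Plan & Vershynin (2014), and use the sorted $\ell^1$-norm as in Bellec et al. (2018). The additional task here is to encode the hashes as CDFs across contexts of unequal frequency while losing only a constant factor.

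Binary and nonnegative matrices are known to need on the order of $s^2$ rows for restricted isometry when $d$ is large (Chandar, 2008; Allen-Zhu et al., 2014). We adapt this argument after reducing each CDF to logarithmically many values. The observation that sign constraints can replace an $\ell^1$-penalty appears in Slawski & Hein (2013), among others.

## 3 Main Results

### 3.1 Compatibility Constant

Our results are expressed through the following function of the design.

**Definition 2** (Design distortion). *For $r\ge1$ and $N>0$, let $\varphi_r(M)=(1+M)(1+M/r)$ and*

$$\mathcal Q(r,N)=\min\Big\{\sum_{k=1}^K\frac{w_k}{\varphi_r(M_k)}: M_k\ge0,\ \sum_{k=1}^K M_k\le N\Big\}.$$

*We abbreviate $\mathcal Q=\mathcal Q(s,sL)\in(0,1]$.*

This function is nondecreasing in $r$. Since $\varphi_r(aM)\le a^2\varphi_r(M)$ for $a\ge1$, it also satisfies

$$\mathcal Q(r,aN)\le\mathcal Q(r,N)\le a^2\mathcal Q(r,aN)\qquad(a\ge1). \tag{2}$$

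Our first main result limits every basis.

**Theorem 1** (Compatibility upper bound). *For every design, measure $\mathfrak m$, and basis $\Phi$, there are $s$-sparse $\theta,\theta'\in\Delta^{d-1}$ with*

$$\|\theta-\theta'\|_1\ge\frac1{10}\qquad\text{and}\qquad\|\theta-\theta'\|_U^2\le\frac{C\mathcal Q}{s}.$$

*Consequently, $\kappa_q^*\le C\mathcal Q$ for all $q\in[1,2]$.*

The proof is in Section 4. At one context, a random $s$-sparse mixture can be described using $O(M)$ nats with squared error $O(1/(s\varphi_s(M)))$. Identifying its support takes on the order of $sL$ nats. If a smaller budget is divided among the contexts, two substantially different mixtures must share a description.

Our second main result shows that this is the only obstruction.

**Theorem 2** (Compatibility lower bound). *Let $\mathfrak m$ be uniform on $[0,1]$. For every design, there is a basis of finitely supported distributions such that $\kappa_q(\Phi)\ge c_q\mathcal Q$ for all $q\in[1,3/2)$. In particular,*

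$$\kappa_1^*\asymp\mathcal Q .$$

The proof is in Appendix B. Each basis distribution places atoms in randomly hashed cells, and the position of an atom within its cell encodes a sign. Frequent contexts receive more cells and more atoms. One layer of this construction controls one scale of sparsity. Smaller scales are polynomially cheaper, so all scales can be stacked with only a constant loss.

Since $1/\varphi_s$ is convex and decreasing, the equal allocation $M_k=sL/K$ is optimal for a balanced design. It is feasible for every design, which gives the following.

**Corollary 1** (Balanced designs). *For a balanced design,*

$$\kappa_1^*\asymp\frac1{(1+sL/K)(1+L/K)}\asymp\begin{cases}K^2/(sL^2),&K\le L,\\ K/(sL),&L\le K\le sL,\\ 1,&K\ge sL.\end{cases}$$

*The upper bound holds for every design with $K$ distinct contexts.*

Thus one context already supports compatibility of order $1/(sL^2)$, with no polynomial dependence on $d$. Further contexts help quadratically at first, and then linearly.

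### 3.2 Restricted Eigenvalue

Let $\tau(N)=\sum_{k>N}w_k$ be the fraction of the sample outside the $\lfloor N\rfloor$ most frequent contexts.

**Theorem 3** (Restricted eigenvalue bounds). *For every design,*

$$c\max\{\mathcal Q^{4/3},\ \tau(sL)\}\le\kappa_2^*\le C\mathcal Q .$$

*Along any sequence of designs and dimensions, $\kappa_2^*$ is bounded away from zero if and only if $\tau(\beta sL)\ge\beta$ for some fixed $\beta\in(0,1]$.*

The proof is in Appendix C. The criterion identifies the designs on which the last bound in (1) can have order $\lambda\sqrt s$. The two sides of the theorem match whenever $\tau(sL)\asymp\mathcal Q$, as for the heavy-tailed designs in Appendix E. We do not determine the exact order of $\kappa_2^*$ in general.

### 3.3 Model Mismatch

The quantity $\mathcal Q$ also limits estimators that never use the Gramian. Suppose the responses follow a contextual CDF $F$ with $\|F-\theta_*^\top\Phi\|_w\le\eta$, where $\theta_*\in\Delta^{d-1}$ is $s$-sparse. Define the minimax risk over all such pairs by

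$$\mathfrak R_\eta(\Phi)=\inf_{\hat\theta}\sup_{(F,\theta_*)}\mathbb E\|\hat\theta-\theta_*\|_1 .$$

**Corollary 2** (Optimal sensitivity to mismatch). *Let $s\ge2$ and $\eta>0$. For every basis, measure, and sample size,*

$$\mathfrak R_\eta(\Phi)\ge c\min\{1,\eta\sqrt{s/\mathcal Q}\}.$$

*For the basis in Theorem 2, unpenalized least squares over $\Delta^{d-1}$ has risk at most $C\sqrt{s/\mathcal Q}\,(\eta+\sqrt{K/n})$. Hence, for $n\ge K/\eta^2$,*

$$\inf_{\Phi,\mathfrak m}\mathfrak R_\eta(\Phi)\asymp\min\{1,\eta\sqrt{s/\mathcal Q}\}.$$

The proof is in Appendix C. The best possible amplification of mismatch has order $sL$ with one context, and order $\sqrt s$ with at least $sL$ balanced contexts.

### 3.4 Dantzig Selector

Theorem 5 of Azizzadenesheli et al. (2024) assumes, for some $\epsilon,\zeta\ge0$ with $\epsilon+\zeta<1$, that

$$(1-\epsilon)\|v\|_2^2\le\|v\|_U^2\le(1+\epsilon)\|v\|_2^2,\qquad |u^\top Uv|\le\zeta\|u\|_2\|v\|_2 \tag{3}$$

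for every $2s$-sparse $v$ and every $s$-sparse $u$ whose support is disjoint from that of $v$. It bounds the Euclidean error of the Dantzig selector by $4(1-\epsilon-\zeta)^{-1}\sqrt{(2s/n)\log(2d/\delta)}$. We call $1-\epsilon-\zeta$ the *margin*.

**Theorem 4** (Dantzig selector margin). *Whenever a CDF basis satisfies (3) with positive margin,*

$$1-\epsilon-\zeta\le\min\Big\{\frac3s,\ 4\cdot2^{-\min\{d,s^2\}/(576K)}\Big\}.$$

*Conversely, for a balanced design and uniform $\mathfrak m$ on $[0,1]$, some basis has margin at least*

$$c\max\big\{s^{-1}e^{-Cs^2\log(d)/K},\ d^{-1}e^{-Cd/K}\big\}.$$

The proof is in Appendix D. It follows that the error bound obtained from (3) always has order at least $s^{3/2}\sqrt{\log(d)/n}$. These hypotheses therefore cannot yield the rate $\tilde O(\sqrt{s/n})$ uniformly in $s$. The estimator itself does attain that rate under a constant restricted eigenvalue, by the argument of Bickel et al. (2009).

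### 3.5 Comparison to Finite-Dimensional Setting

In linear regression with $K$ distinct design points, the compatibility constant is zero unless $K\ge csL$ (Foucart et al., 2010). For CDFs, the optimal constant is always positive, and this threshold becomes the point at which it saturates. Similarly, the $s^2$ threshold for nonnegative restricted isometries becomes the scale below which the margin decays exponentially.

Poor conditioning need not cause large risk when the model is exactly correct. If the basis distributions are distinct point masses, each response reveals its mixture component. Theorem 1 limits guarantees such as (1), and through Corollary 2 it limits all estimators under mismatch.

## 4 Proof of Compatibility Upper Bound

Compose each $\phi_i(x_k,\cdot)$ with the quantile function of $\mathfrak m$, and assign the values $0$ and $1$ at the endpoints. This gives nondecreasing functions $f_{ik}:[0,1]\to[0,1]$ with

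$$\|v\|_U^2=\sum_k w_k\Big\|\sum_i v_if_{ik}\Big\|_{L^2[0,1]}^2 . \tag{4}$$

We first describe a random mixture at a single context.

**Lemma 1** (Coding a random mixture). *Let $G_1,\dots,G_s:[0,1]\to[0,1]$ be independent random nondecreasing functions that vanish at $0$, each with finitely many possible outcomes. Let $G$ be their average. For every $M\ge0$, there is a function $Z$ of $G$ such that*

$$H(Z)\le CM\qquad\text{and}\qquad\mathbb E\big\|G-\mathbb E[G\mid Z]\big\|_{L^2}^2\le\frac{C}{(1+M)(s+M)}=\frac{C}{s\varphi_s(M)} .$$

*Proof of Lemma 1.* Conditional expectation minimizes mean squared error, so it suffices to give any reconstruction from $Z$ with the stated error.

If $M<1$, take $Z$ constant. The reconstruction $\mathbb EG$ has mean squared error at most $1/(4s)$.

If $M>s$, we use the fact that the monotone functions from $[0,1]$ to $[0,1]$ have an $\varepsilon$-net in $L^2$ of size at most $e^{C/\varepsilon}$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). Let $Z$ be a nearest point to $G$ in such a net with $\varepsilon=1/M$.

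Now suppose $1\le M\le s$. Let $m=\lfloor M\rfloor$, $u_j=j/m$, and $W=G-\mathbb EG$. Put $p_j=\mathbb E[G(u_j)-G(u_{j-1})]$, so that $\sum_jp_j\le1$. For $u\in[u_{j-1},u_j]$,

$$\mathbb E\big(W(u)-W(u_{j-1})\big)^2\overset{(a)}{\le}\frac1{s^2}\sum_{a=1}^s\mathbb E\big(G_a(u)-G_a(u_{j-1})\big)^2\overset{(b)}{\le}\frac{p_j}{s}, \tag{5}$$

where (a) uses independence, and (b) uses monotonicity and the fact that increments lie in $[0,1]$.

Let $\varepsilon=(sm)^{-1/2}$, $z_j=\lfloor W(u_j)/\varepsilon\rfloor$, and $Z=(z_1,\dots,z_m)$. Then $z_0=0$, and (5) gives

$$\sum_{j=1}^m\mathbb E|z_j-z_{j-1}|\le m+\sum_{j=1}^m\sqrt{mp_j}\le2m .$$

Any integer random variable $Y$ satisfies $H(Y)\le\log3+\mathbb E|Y|\log2$, by comparison with the distribution $2^{-|y|}/3$. Applying this to the increments yields $H(Z)\le3m$.

On $[u_{j-1},u_j)$, reconstruct $G(u)$ as $\mathbb EG(u)+\varepsilon z_{j-1}$. By (5), the mean squared error is at most

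$$\frac1m\sum_{j=1}^m\Big(\frac{2p_j}s+2\varepsilon^2\Big)\le\frac4{sm}.$$

This suffices because $(1+M)(s+M)\le6sm$. ∎

*Proof of Theorem 1.* Choose $s$ disjoint subsets of $[d]$, each of size $B=\lfloor d/s\rfloor\ge2$. Note that $\log B\ge L/4$. Draw $I_a$ uniformly from the $a$th subset, independently over $a$, and let $\theta_I=s^{-1}\sum_ae_{I_a}$.

Let $(M_k)$ attain $\mathcal Q(s,c_0sL)$ for a small universal constant $c_0>0$. For each $k$, apply Lemma 1 to $G^{(k)}=s^{-1}\sum_af_{I_ak}$ with budget $M_k$. Let $Z$ collect the resulting descriptions. If $c_0$ is small enough, then $H(Z)\le0.1\,s\log B$.

Let $I'$ be a conditionally independent copy of $I$ given $Z$. Then

$$\mathbb E\|\theta_I-\theta_{I'}\|_U^2\overset{(a)}{=}2\sum_kw_k\,\mathbb E\big\|G^{(k)}-\mathbb E[G^{(k)}\mid Z]\big\|_{L^2}^2\overset{(b)}{\le}\frac{C\mathcal Q}{s}, \tag{6}$$

where (a) uses (4) and conditional independence, and (b) uses Lemma 1 and (2).

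Next, let $p=s^{-1}\sum_a\mathbb P(I_a\ne I_a')$. We have

$$0.9\,s\log B\le H(I\mid Z)\le\sum_aH(I_a\mid Z)\overset{(a)}{\le}\sum_aH(I_a\mid I_a')\overset{(b)}{\le}s\big(H_2(p)+p\log B\big),$$

where (a) holds because $H(I_a\mid Z)=H(I_a\mid Z,I_a')$, and (b) follows from Fano's inequality and the concavity of the binary entropy $H_2$. Since $H_2(0.1)<\frac12\log2$, this forces $p>0.1$.

The variable $\|\theta_I-\theta_{I'}\|_1$ lies in $[0,2]$ and has mean $2p>0.2$. It is therefore at least $1/10$ with probability at least $1/20$. By Markov's inequality, $\|\theta_I-\theta_{I'}\|_U^2$ exceeds 40 times the bound in (6) with probability at most $1/40$. Hence some outcome satisfies both claims.

The difference of the two vectors is $2s$-sparse, so it lies in $\mathcal C$. Thus $\kappa_q\le16\kappa_1\le C\mathcal Q$. ∎

## 5 Conclusion

We determined the optimal compatibility constant of a contextual CDF basis for every design, together with the optimal sensitivity of sparse mixture weights to mismatch. We also characterized the designs that admit a constant restricted eigenvalue, and showed that the restricted isometry hypotheses are far more demanding.

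Two questions remain. The first is the exact order of $\kappa_2^*$. With one context, Theorem 3 places it between $s^{-4/3}$ and $s^{-1}$, up to powers of $L$. The second is whether an explicit basis attains the bound in Theorem 2, whose proof is probabilistic.

## A Notation

We write $[d]=\{1,\dots,d\}$, $\Delta^{d-1}$ for the probability simplex, $e_i$ for the standard basis vectors, and $v_S$ for the restriction of $v$ to $S$. A vector is $s$-sparse if it has at most $s$ nonzero entries. Logarithms and the Shannon entropy $H$ use base $e$ unless indicated.

The letters $c,C$ denote positive universal constants that may change between occurrences, and subscripts show any dependence on parameters. The relation $\asymp$ means equality up to such factors.

Let $v_1^*\ge\dots\ge v_d^*$ be the sorted absolute entries of $v$, and define

$$\|v\|_{(r)}=\sum_{i\le r}v_i^*,\qquad\|v\|_\star=\sum_{i\le d}v_i^*\sqrt{\log(ed/i)} .$$

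For a basis of distributions on $(0,1)$, define the centered seminorm by

$$|v|_\Phi^2=\sum_kw_k\min_{z\in\mathbb R}\int_0^1\big(v^\top\Phi(x_k,t)-z\big)^2dt .$$

## B Proof of Compatibility Lower Bound

We use the following consequence of symmetrization and contraction.

**Lemma 2** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). *Let $X_1,\dots,X_m$ be independent bounded random linear forms on $\mathbb R^d$, and let $V\subset\mathbb R^d$ be bounded. For independent uniform signs $\varepsilon_j$, independent of the forms,*

$$\mathbb E\sup_{v\in V}\Big|\sum_j\big(|X_j(v)|-\mathbb E|X_j(v)|\big)\Big|\le4\,\mathbb E\sup_{v\in V}\Big|\sum_j\varepsilon_jX_j(v)\Big| .$$

The main step constructs a basis for one scale of sparsity.

**Lemma 3** (Single layer). *For every $r\in[d]$ and $N>0$, there is a basis $\Phi$ of finitely supported distributions on $(0,1)$ such that, for all $v\in\mathbb R^d$,*

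$$\|v\|_{(r)}\le C\sqrt r\left(\frac{|v|_\Phi}{\sqrt{\mathcal Q(r,N)}}+\frac{\|v\|_\star}{\sqrt N}\right). \tag{7}$$

*When $r=1$, the left side may be replaced by $\|v\|_2$.*

*Proof of Lemma 3.* Let $\ell=\log(ed/r)$. Since $\|v\|_\star\ge\sqrt\ell\,\|v\|_{(r)}$, the bound (7) is immediate when $N<128r\ell$. We may thus assume that $r=1$ or $N\ge128r\ell$.

**Step 1: Allocating cells.** For $\nu>0$, let $M_k\ge0$ solve

$$(1+M_k)\varphi_r(M_k)=\max\{1,w_k/\nu\}.$$

By continuity, we can choose $\nu$ so that $\sum_kM_k=N$. Whenever $M_k>0$, we have $w_k/\varphi_r(M_k)=\nu(1+M_k)$. Therefore

$$\sum_k\frac{w_k}{\varphi_r(M_k)}\ge\max\{\mathcal Q(r,N),\ \nu N\}. \tag{8}$$

Let $D_k=\lfloor1+M_k/r\rfloor$ and $B_k=\min\{r,\lfloor1+M_k\rfloor\}$. Considering the cases $1+M_k\le r$ and $1+M_k>r$ shows that

$$\tfrac12(1+M_k/r)\le D_k\le1+M_k/r,\qquad\tfrac12(1+M_k)\le D_kB_k\le2(1+M_k). \tag{9}$$

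At context $x_k$, divide $[0,1]$ into $D_k$ equal intervals, called *groups*, and divide each group into $B_k$ equal *cells*. For a group $g$ at context $x_k$, put $B_g=B_k$ and $a_g=w_k/(D_k^3B_k)$. Let $A=\sum_ga_g=\sum_kw_k/(D_k^2B_k)$.

By (9), $A$ is at least half the left side of (8), and $a_g/B_g\le8\nu$. Hence

$$A\ge\frac{\mathcal Q(r,N)}2,\qquad\frac{a_g}{B_g}\le\frac{16A}N. \tag{10}$$

**Step 2: Encoding hashes as CDFs.** Take maps $h_g:[d]\to[B_g]$ and signs $\sigma_{gi}$, to be chosen below. At context $x_k$, the $i$th distribution has one atom of mass $1/D_k$ in each group $g$ of that context. The atom lies in cell $h_g(i)$. It is one quarter of the way through the cell if $\sigma_{gi}=1$, and three quarters of the way through otherwise.

Let $\psi_{gb}$ take the values $-1,1,1,-1$ on the four quarters of cell $b$ of group $g$, and vanish elsewhere. At context $x_k$, these functions are orthogonal, have mean zero, and have squared norm $1/(D_kB_k)$. Direct integration gives

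$$\int_0^1\psi_{gb}(t)\,v^\top\Phi(x_k,t)\,dt=\frac{X_{gb}(v)}{4D_k^2B_k},\qquad X_{gb}(v)=\sum_{i:\,h_g(i)=b}\sigma_{gi}v_i .$$

Bessel's inequality yields $\sum_{g,b}a_gX_{gb}(v)^2\le16|v|_\Phi^2$. Put $\gamma_g=a_g\sqrt{r/B_g}$. Since $\sum_{g,b}\gamma_g^2/a_g=rA$, the Cauchy-Schwarz inequality gives

$$\Psi(v):=\sum_{g,b}\gamma_g|X_{gb}(v)|\le4\sqrt{rA}\,|v|_\Phi . \tag{11}$$

**Step 3: Choosing the hashes.** We claim that the maps can be chosen so that, for all $v$,

$$\sum_{g,b}\gamma_g\|v_{h_g^{-1}(b)}\|_2\ge\frac A{10}\|v\|_{(r)} . \tag{12}$$

If $r=1$, then every $B_g=1$ and the left side equals $A\|v\|_2$.

Otherwise, choose all hash values independently and uniformly. Let $t_g=\lceil21r/B_g\rceil\le22r/B_g$. Fix $T\subseteq[d]$ of size $m\in[r]$, and reveal its hash values one at a time. Let $O_{gi}$ indicate that $i$ lands in a cell of group $g$ that already holds at least $t_g$ elements of $T$. There are at most $m/t_g$ such cells. Thus the conditional probability of this event is at most $m/(t_gB_g)\le e^{-u}$, where $u=2+\log(er/m)$.

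Let $a_*=\max_ga_g$. By (10), $A/a_*\ge N/(16r)\ge8\ell$. Convexity of the exponential gives

$$\mathbb E\big[e^{ua_gO_{gi}/a_*}\mid\text{past}\big]\le1+e^{-u}\frac{a_g}{a_*}(e^u-1)\le e^{a_g/a_*}.$$

It follows from Markov's inequality that

$$\mathbb P\Big(\sum_g\sum_{i\in T}a_gO_{gi}\ge\frac{Am}2\Big)\le\exp\Big(\frac{Am}{a_*}\Big(1-\frac u2\Big)\Big)\le e^{-4m\ell\log(er/m)} .$$

There are at most $(ed/m)^m\le e^{m\ell\log(er/m)}$ sets of size $m$. The union bound over all $T$ is therefore at most $\sum_{m\ge1}e^{-3m}<1$. Hence we can fix the maps so that

$$\sum_{g,b}a_g\min\{t_g,|T\cap h_g^{-1}(b)|\}\ge\frac{A|T|}2\qquad\text{whenever }|T|\le r. \tag{13}$$

Let $S$ index the $r$ largest absolute entries of $v$. Apply (13) to $T=\{i\in S:|v_i|>y\}$ and integrate over $y>0$. The right side becomes $A\|v\|_{(r)}/2$. Each minimum integrates to a sum of at most $t_g$ absolute entries in the corresponding cell, which is at most $\sqrt{t_g}\,\|v_{h_g^{-1}(b)}\|_2$. Since $a_g\sqrt{t_g}\le\sqrt{22}\,\gamma_g$, this proves (12).

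**Step 4: Choosing the signs.** With the maps fixed, choose the signs independently and uniformly. Khintchine's inequality, $\mathbb E|\sum_i\sigma_iy_i|\ge\|y\|_2/\sqrt2$, and (12) give

$$\mathbb E\Psi(v)\ge\frac A{15}\|v\|_{(r)}, \tag{14}$$

with $\|v\|_2$ in place of $\|v\|_{(r)}$ when $r=1$. The forms $X_{gb}$ use disjoint sets of signs, so they are independent. By Lemma 2,

$$\mathbb E\sup_{\|v\|_\star\le1}|\Psi(v)-\mathbb E\Psi(v)|\le4\,\mathbb E\sup_{\|v\|_\star\le1}|\xi^\top v|,\qquad\xi_i=\sum_g\gamma_g\varepsilon_{g,h_g(i)}\sigma_{gi}.$$

Each $\xi_i$ is a weighted sum of independent signs, with variance $\varsigma^2=\sum_g\gamma_g^2\le16rA^2/N$ by (10). Comparison with Gaussian moments shows that

$$\Xi=\frac1d\sum_i e^{\xi_i^2/(4\varsigma^2)}\ge1\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le\sqrt2.$$

Keeping only the $i$ largest terms of this sum gives

$$(\xi_i^*)^2\le4\varsigma^2\log(d\,\Xi/i)\le4\varsigma^2\,\Xi\log(ed/i).$$

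By rearrangement, $|\xi^\top v|\le2\varsigma\sqrt\Xi\,\|v\|_\star$. The expected uniform deviation of $\Psi$ is thus at most $12\varsigma$. Some choice of signs therefore satisfies, for all $v$,

$$\Psi(v)\ge\mathbb E\Psi(v)-48A\sqrt{r/N}\,\|v\|_\star .$$

Combining this with (10), (11), and (14) proves the lemma. ∎

*Proof of Theorem 2.* We first explain how to stack bases $\Phi_j$ with positive weights $\pi_j$ that sum to one. Divide $[0,1]$ into intervals of lengths $\pi_j$. Map the distributions of $\Phi_j$ into the $j$th interval by an increasing affine map, and mix over $j$ with weights $\pi_j$. On the $j$th interval, $v^\top\Phi$ is a constant plus $\pi_j$ times a rescaled copy of $v^\top\Phi_j$. Consequently,

$$\|v\|_U^2\ge\sum_j\pi_j^3|v|_{\Phi_j}^2 . \tag{15}$$

For $0\le j\le\lceil\log_2s\rceil$, use the basis of Lemma 3 with

$$r_j=\lceil2^{-j}s\rceil,\qquad N_j=\Lambda^2\,2^{-j/3}sL,\qquad\pi_j=\frac1{4(j+1)^2},$$

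where $\Lambda\ge1$ is a constant chosen below. Note that $2^{-j}s\le r_j\le2^{1-j}s$. The weights sum to less than $1/2$. Give the remaining weight to an arbitrary *spare layer*, which we use in Appendix C.

For every $M\ge0$,

$$\varphi_{r_j}(2^{-j/3}M)\le1+2M+2^{j/3}M^2/s\le2^{1+j/3}\varphi_s(M).$$

Together with (2), this gives $\mathcal Q(r_j,N_j)\ge\Lambda^{-4}2^{-1-j/3}\mathcal Q$. Fix $v\in\mathcal C$ and put $R=\sqrt{s/\mathcal Q}\,\|v\|_U$. From (7) and (15),

$$\|v\|_{(r_j)}\le C\,2^{-j/3}\Big(\Lambda^2(j+1)^3R+\frac{\|v\|_\star}{\Lambda\sqrt L}\Big). \tag{16}$$

Let $\Sigma=\sum_j\|v\|_{(r_j)}$. Then

$$\frac{\|v\|_\star}{\sqrt L}\overset{(a)}{\le}\|v\|_1+\sum_{i<s}v_i^*\log\frac si\overset{(b)}{\le}\|v\|_1+\Sigma\overset{(c)}{\le}5\Sigma,$$

where (a) uses $\log(ed/i)=L+\log(s/i)$ and $L\ge1$, (b) holds because at least $\log_2(s/i)$ indices $j$ have $r_j\ge i$, and (c) uses $v\in\mathcal C$ and $r_0=s$.

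Summing (16) now gives $\Sigma\le C_0\Lambda^2R+C_0\Sigma/\Lambda$ for a universal $C_0\ge1$. Choosing $\Lambda=2C_0$ yields $\Sigma\le CR$, and hence

$$\|v\|_1\le CR,\qquad\|v\|_\star\le C\sqrt L\,R,\qquad\|v\|_{(r_j)}\le C(j+1)^32^{-j/3}R. \tag{17}$$

The first inequality says that $\kappa_1(\Phi)\ge c\mathcal Q$.

For general $q$, there are at most $2^{-j}s$ indices with $2^{-j-1}s<i\le2^{-j}s$. Each satisfies

$$v_i^*\le\|v\|_{(r_j)}/i\le C(j+1)^32^{2j/3}R/s.$$

For $i>s$, we have $v_i^*\le\|v\|_1/s$, so these entries contribute at most $s^{1-q}\|v\|_1^q$ to $\|v\|_q^q$. Therefore

$$\|v\|_q^q\le CR^qs^{1-q}\Big(1+\sum_{j\ge0}(j+1)^{3q}\,2^{-j(1-2q/3)}\Big).$$

The series converges for $q<3/2$. Substituting the definition of $R$ gives $\kappa_q(\Phi)\ge c_q\mathcal Q$. ∎

## C Proofs of Restricted Eigenvalue and Mismatch Bounds

*Proof of Theorem 3.* The upper bound is part of Theorem 1. For the lower bound, fix $\beta\in(0,1]$ and take the spare layer from Lemma 3 with $r=1$ and $N=\beta sL$. For $v\in\mathcal C$, the Euclidean version of (7), together with (15) and (17), gives

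$$\|v\|_2\le C\big(\mathcal Q(1,\beta sL)^{-1/2}+(\beta\mathcal Q)^{-1/2}\big)\|v\|_U .$$

Thus

$$\kappa_2^*\ge c\min\{\mathcal Q(1,\beta sL),\ \beta\mathcal Q\}. \tag{18}$$

In an allocation of total at most $N$, at most $\lfloor N\rfloor$ contexts have $M_k\ge1$. All others have $\varphi_r(M_k)\le4$, so

$$\mathcal Q(r,N)\ge\tau(N)/4. \tag{19}$$

Taking $\beta=1$ in (18) therefore gives $\kappa_2^*\ge c\,\tau(sL)$.

Next, take $\beta=\mathcal Q^{1/3}$. For any allocation $(M_k)$ of total at most $sL$, put $y_k=1/(1+M_k)$. Then $\sum_kw_ky_k\ge\mathcal Q$, and

$$\sum_k\frac{w_k}{(1+\beta M_k)^2}\ge\frac14\sum_kw_k\min\{1,y_k^2/\beta^2\}.$$

If the indices with $y_k\ge\beta$ contribute at least $\mathcal Q/2$ to $\sum_kw_ky_k$, the right side is at least $\mathcal Q/8$. Otherwise, the Cauchy-Schwarz inequality on the remaining indices bounds it below by $\mathcal Q^2/(16\beta^2)$. Minimizing over allocations gives $\mathcal Q(1,\beta sL)\ge\mathcal Q^{4/3}/16$, and (18) yields $\kappa_2^*\ge c\mathcal Q^{4/3}$.

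It follows that $\kappa_2^*$ is bounded away from zero exactly when $\mathcal Q$ is. The stated criterion now follows from

$$\frac{\beta^2}4\,\tau(\beta sL)\le\mathcal Q\le\tau(\beta sL)+\beta\qquad(0<\beta\le1).$$

The left inequality combines (2) and (19). The right inequality comes from allocating $M_k=1/\beta$ to each $k\le\beta sL$ and zero to the other contexts. ∎

*Proof of Corollary 2.* Apply Theorem 1 with sparsity $s'=\lfloor s/2\rfloor\ge s/3$. By monotonicity and (2),

$$\mathcal Q\big(s',s'\log(ed/s')\big)\le\mathcal Q(s,sL/3)\le9\mathcal Q.$$

We obtain $s'$-sparse $\theta,\theta'\in\Delta^{d-1}$ with $\|\theta-\theta'\|_1\ge1/10$ and $\|\theta-\theta'\|_U\le C_1\sqrt{\mathcal Q/s}$. Let $t=\min\{1,\eta\sqrt{s/\mathcal Q}/C_1\}$. The single contextual CDF $F=\theta^\top\Phi$ is admissible for both of the $s$-sparse parameters $\theta$ and $\theta+t(\theta'-\theta)$. By the triangle inequality, every estimator has risk at least $t/20$ for one of them.

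For the upper bound, let $\hat F(x_k,\cdot)$ be the empirical CDF of the $nw_k$ responses at $x_k$. Least squares over the simplex minimizes $\|\hat F-\theta^\top\Phi\|_w$. Projection onto a closed convex set is nonexpansive, so

$$\|\hat\theta-\theta_*\|_U\le\eta+\|\hat F-F\|_w,\qquad\mathbb E\|\hat F-F\|_w^2\le\sum_k\frac{w_k}{4nw_k}=\frac K{4n}.$$

The vector $\hat\theta-\theta_*$ sums to zero and is nonnegative outside the support of $\theta_*$. It therefore lies in $\mathcal C$, and Theorem 2 gives the claimed risk bound. The final assertion also uses $\|\hat\theta-\theta_*\|_1\le2$. ∎

## D Proof of Dantzig Selector Margin Bounds

*Proof of Theorem 4.* **Upper bounds.** By (4), we may work with nondecreasing functions on $[0,1]$ under the uniform measure. Let $\mu=1-\epsilon>\zeta$. It suffices to bound $\mu$.

Put $f_i=\phi_i/\|\phi_i\|_w$. Since $\|\phi_i\|_w^2\ge\mu$, we have $0\le f_i\le\mu^{-1/2}$. The Gramian $\tilde U$ of these functions has unit diagonal. By (3), it satisfies $|u^\top\tilde Uv|\le\|u\|_2\|v\|_2$ for disjointly supported $s$-sparse $u,v$.

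Split an $s$-sparse vector as $v=v'+v''$ by assigning each coordinate to one part independently and uniformly. Then

$$\Big\|\sum_iv_if_i\Big\|_w^2=\|v\|_2^2+4\,\mathbb E[v'^\top\tilde Uv'']\le3\|v\|_2^2 . \tag{20}$$

Because $\phi_i\ge\phi_i^2$, the mean of $f_i$ over contexts and thresholds is at least $\|\phi_i\|_w\ge\sqrt\mu$. Applying (20) to a sum of $s$ of the functions gives $s^2\mu\le3s$. This proves the first bound.

For the second, let $J=\lceil\log_2(2/\mu)\rceil$, $t_j=1-2^{-j}$, and $m=KJ$. Define a nonnegative $m\times d$ matrix by

$$P_{(k,j),i}=\sqrt{w_k2^{-j}}\,f_i(x_k,t_j),\qquad k\in[K],\ j\in[J].$$

The interval $[t_J,1]$ contributes at most $2^{-J}/\mu\le1/2$ to $\|f_i\|_w^2=1$. Monotonicity on the intervals $[t_{j-1},t_j]$ then shows that each column of $P$ has squared norm at least $1/2$. Monotonicity on the intervals $[t_j,t_{j+1}]$ and (20) give

$$\|Pv\|_2^2\le6\|v\|_2^2\qquad\text{for all $s$-sparse }v\ge0. \tag{21}$$

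Let $p$ be a row of $P$. Applying (21) to the restriction of $p$ to its $s$ largest entries shows that their squares sum to at most 6. Every other entry is thus at most $\sqrt{6/s}$, so

$$\|p\|_2^2\le6+\sqrt{6/s}\,\|p\|_1.$$

The all-ones vector $\mathbf 1$ is $d/s$ times the average of the indicators of all $s$-subsets. Hence (21) gives $\|P\mathbf 1\|_2\le d\sqrt{6/s}$. Summing over the rows,

$$\frac d2\le6m+\sqrt{6/s}\,\|P\mathbf 1\|_1\le6m+\frac{6d\sqrt m}s .$$

Therefore $m\ge\min\{d,s^2\}/576$. Since $m\le K\log_2(4/\mu)$, the second bound follows.

**Construction.** Let $P\in\{0,1\}^{m\times d}$ have $D$ ones in each column, with any two columns sharing at most $D/(100s)$ ones. We use two such matrices:

- The identity matrix has $m=d$ and $D=1$.
- Take $D=\lceil200s\log d\rceil$ blocks of $1000s$ rows, and let each column choose one row uniformly in each block. By the Chernoff bound, a given pair violates the overlap condition with probability at most $(e/10)^{D/(100s)}\le d^{-2}$. A valid choice therefore exists.

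Repeat every row $\lceil K/m\rceil$ times. This preserves $D/m$ and the overlap condition, ensures $m\ge K$, and increases $m/K$ by at most one. Let $J=\lceil m/K\rceil$. Pad $P$ with zero rows and index its rows by $[K]\times[J]$.

With $\rho=1/11$, define

$$\chi_j(t)=\rho^{J-j}\,\mathbb 1\{t\ge1-\rho^{2j-2}\},\qquad\phi_i(x_k,t)=\frac12\sum_{j=1}^JP_{(k,j),i}\,\chi_j(t)\quad(t<1),$$

and let $\phi_i(x_k,t)=1$ for $t\ge1$. These are CDFs, and $\int_0^1\chi_j\chi_{j'}\,dt=\rho^{2J-2}\rho^{|j-j'|}$. Thus

$$U=\frac\alpha D\,P^\top\Gamma P,\qquad\alpha=\frac{D\rho^{2J-2}}{4K}\le\frac14,$$

where $\Gamma$ is block diagonal with blocks $(\rho^{|j-j'|})_{j,j'}$.

By Gershgorin's theorem, the eigenvalues of $\Gamma$ lie in $[0.8,1.2]$. Those of any principal submatrix of $P^\top P/D$ of order at most $3s$ lie in $[0.97,1.03]$. Every such principal submatrix of $U$ is therefore within $\alpha/4$ of $\alpha I$ in operator norm. Hence (3) holds with $\epsilon=1-3\alpha/4$ and $\zeta=\alpha/4$. The margin is

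$$\frac\alpha2\ge\frac D{8m}\,121^{-m/K}.$$

Substituting the two choices of $P$ completes the proof. ∎

## E Examples

For power-law designs, the exponents of $s$ and $L$ saturate at different points.

**Proposition 1** (Power-law designs). *Fix $\alpha>1$. Suppose $K\ge2sL$ and $w_k\asymp_\alpha k^{-\alpha}$. Then*

$$\kappa_1^*\asymp_\alpha\begin{cases}(sL)^{1-\alpha},&1<\alpha<2,\\ s^{-1}L^{1-\alpha},&2<\alpha<3,\\ s^{-1}L^{-2},&\alpha>3.\end{cases}$$

*In the first case, $\kappa_2^*$ has the same order.*

*Proof.* By Theorems 1 and 2, it suffices to evaluate $\mathcal Q$. In any allocation, at least half of the first $m$ contexts have $M_k\le2sL/m$. Thus $\mathcal Q\ge c_\alpha m^{1-\alpha}/\varphi_s(sL/m)$. The choices $m=\lceil sL\rceil$, $m=\lceil L\rceil$, and $m=1$ give the three lower bounds.

For the upper bounds, use $1/\varphi_s(M)\le\min\{1,1/M,s/M^2\}$ with the following allocations. Each is feasible for sufficiently small $c_\alpha$.

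- For $1<\alpha<2$, take $M_k=c_\alpha(sL/k)^{\alpha/2}$ when $k\le sL$, and zero otherwise.
- For $2<\alpha<3$, take $M_k=c_\alpha s(L/k)^{\alpha/3}$ when $k\le L$, and $M_k=c_\alpha s(L/k)^{\alpha/2}$ otherwise.
- For $\alpha>3$, take $M_k=c_\alpha sL\,k^{-\alpha/3}$.

Summing the resulting powers of $k$ gives the stated orders. Finally, $\tau(sL)\asymp_\alpha(sL)^{1-\alpha}$, so Theorem 3 gives the claim about $\kappa_2^*$. ∎
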